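# A short proof of the Jarner–Tweedie necessary conditions for geometric and polynomial ergodicity of random-walk-type Markov chains

Claude

*Autonomous unpublished manuscript*

For an irreducible, aperiodic, positive recurrent Markov chain on $\mathbb{R}^d$ with tight increments, Jarner and Tweedie proved that geometric ergodicity forces the invariant distribution to have an exponential moment. Under each of four further conditions on the increments, which determine an exponent $\eta\in(0,2]$, they also proved that polynomial ergodicity of order $(\alpha,\beta)$ forces a moment of order $\alpha+\eta\beta$. We derive all five theorems, and the accompanying results on moments of the transition kernel, from one-step estimates and a single summation by parts. No limit theorem, maximal inequality or comparison of sample paths is needed, and the four polynomial cases are treated at once.

*Keywords:* Dynkin's formula; geometric and polynomial ergodicity; Markov chains; moments of the invariant distribution

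## 1. Introduction

Throughout, $\mathbf{X}=(X_n)_{n\geqslant0}$ is a $\psi$-irreducible, aperiodic and positive recurrent Markov chain on $\mathbb{R}^d$ in the sense of Meyn and Tweedie (1993). Its kernel is $P$, its invariant distribution is $\pi$, and $\mathsf{P}_x$ and $\mathsf{E}_x$ refer to the chain started at $x$. All sets and functions are Borel, and $B(x,K)$ is the open ball of radius $K$ about $x$. A set $C$ is *small* when $P^n(x,\cdot)\geqslant\delta\nu$ on $C$ for some $n\geqslant1$, $\delta>0$ and probability measure $\nu$. The chain is of *random walk type* when $\inf_xP(x,B(x,K))\to1$ as $K\to\infty$.

Rates of ergodicity are measured along excursions from a non-empty small set $C$. Let $\tau=\inf\{n\geqslant1:X_n\in C\}$, and for a sequence $r\geqslant0$ and a function $f\geqslant0$ put

$$S(r,f)=\sup_{x\in C}\mathsf{E}_x\left[\sum_{k=0}^{\tau-1}r(k)f(X_k)\right].$$

Let $V(x)=1+|x|$. As in Jarner and Tweedie (2003), the chain is *geometrically ergodic* if $S(\rho^k,1)<\infty$ for some such $C$ and some $\rho>1$. It is *polynomially ergodic of order* $(\alpha,\beta)$, where $\alpha,\beta\geqslant0$, if $S((k+1)^\beta,V^\alpha)<\infty$ for some such $C$.

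Extending results of Mengersen and Tweedie (1996) and Jarner and Hansen (2000) on Metropolis algorithms, Jarner and Tweedie (2003, Theorem 2.2) showed that a geometrically ergodic chain of random walk type satisfies

$$\pi(\mathrm{e}^{s|x|})<\infty\qquad\text{for some }s>0.\tag{1}$$

Their Theorems 3.2, 3.3, 3.6 and 3.7 state that a chain of random walk type which is polynomially ergodic of order $(\alpha,\beta)$ satisfies

$$\pi(|x|^{\alpha+\eta\beta})<\infty,\tag{2}$$

provided that one of four conditions on the increments holds. These conditions, and the corresponding values of $\eta$, are listed in Section 3.1.

The original proofs have two stages. The hypothesis is first converted into the $\pi$-integrability of a hitting-time functional, by the theory of Kendall sets for (1) and by results of Tuominen and Tweedie (1994) for (2). The functional is then bounded from below by showing that a chain started far out is likely to stay there for a long time. For (2) this is done four times, by comparing the path with a random walk and applying the weak law of large numbers, a stable limit theorem, or Kolmogorov's inequality with or without truncation.

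We know of no other proof of these theorems in their full generality. The closest later work is that of Brešar and Mijatović (2024) and Brešar *et al.* (2025), who bound invariant tails and convergence rates from below under different drift conditions. They too estimate the duration of excursions; see also Aspandiiarov *et al.* (1996). Andrieu *et al.* (2022) give related lower bounds for local kernels in terms of weak Poincaré inequalities.

Here we dispense with both stages. Put $\Delta r(k)=r(k)-r(k-1)$, with $r(-1)=0$. Summation by parts shows that a one-step inequality $Pg\geqslant g-f$, for bounded $g$, controls $S(\Delta r,g)$ by $S(r,f)$ and a boundary term. For geometric $r$, the sequence $\Delta r$ is comparable with $r$, and a truncated exponential $g$ gives (1). For polynomial $r$, a truncated power $g$ exchanges one power of time for $\eta$ powers of $V$, and repeating the exchange gives (2).

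The ingredients have a long history. The summation by parts is Dynkin's formula with time-dependent weights. With the drift inequality in the opposite direction, it is the usual route to *sufficient* conditions (Meyn and Tweedie 1993; Tuominen and Tweedie 1994), and our iteration and interpolation reverse those of Jarner and Roberts (2002). Bounded test functions with a uniform lower bound on the drift go back to Kaplan (1979) and Sennott *et al.* (1983); see Korshunov (2011) for test functions applied to stationary moments. Truncating an exponential is familiar from proofs that a Poincaré inequality gives exponential integrability (see Aida and Stroock 1994).

Section 2 contains the summation by parts and the proof of (1). Section 3 proves (2) under a single condition, which is implied by each of the original four. The only outside result used in these sections is Kac's formula, stated in (3). Section 4 checks the single condition directly for a class of Metropolis algorithms.

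## 2. Geometric ergodicity

By Theorem 10.4.9 of Meyn and Tweedie (1993), $\pi$ is equivalent to $\psi$, and whenever $\pi(C)>0$ and $f\geqslant0$,

$$\pi(f)=\int_C\mathsf{E}_x\left[\sum_{k=0}^{\tau-1}f(X_k)\right]\pi(\mathrm{d}x).\tag{3}$$

We start with two known facts, the first of which is from Jarner and Hansen (2000), and include their proofs for completeness.

**Lemma 2.1.** *Let $\mathbf{X}$ be of random walk type and let $C$ be a non-empty small set with $S(1,1)<\infty$. Then $C$ is bounded, and $\pi(f)\leqslant S(1,f)$ for all $f\geqslant0$.*

**Proof.** Suppose that $P^n(x,\cdot)\geqslant\delta\nu$ on $C$. For $K$ large we have $\nu(B(0,K))>1/2$ and, by a union bound, $P^n(x,B(x,nK))>1-\delta/2$ for all $x$. If $x\in C$, the $P^n(x,\cdot)$-measures of these two balls sum to more than one. The balls therefore meet, and $|x|<(n+1)K$.

The second claim follows from (3) once we know that $\pi(C)>0$. If $\pi(C)=0$, then by invariance the set $\{y:\mathsf{P}_y(\tau<\infty)=0\}$ has $\pi$-measure one, so it is reached with positive probability from every point. This is impossible, since a chain started in $C$ almost surely returns there infinitely often. □

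The next lemma is the basis of both theorems.

**Lemma 2.2.** *Let $r\geqslant1$ be non-decreasing with $S(r,1)<\infty$. If $f,g\geqslant0$, $g$ is bounded and $Pg\geqslant g-f$, then*

$$S(\Delta r,g)\leqslant S(r,f)+S(r,1)\sup_Cg.\tag{4}$$

**Proof.** Start the chain at $x\in C$. Then $\tau<\infty$ almost surely, and

$$\sum_{k=0}^{\tau-1}\Delta r(k)g(X_k)=\sum_{k=0}^{\tau-1}r(k)\{g(X_k)-g(X_{k+1})\}+r(\tau-1)g(X_\tau).$$

As $g$ is bounded and $S(r,1)<\infty$, we may take expectations term by term. The event $\{k<\tau\}$ is determined by $X_0,\ldots,X_k$, so conditioning replaces the expression in braces by $(g-Pg)(X_k)\leqslant f(X_k)$. The last term has expectation at most $S(r,1)\sup_Cg$. □

**Theorem 2.3.** *If $\mathbf{X}$ is of random walk type and geometrically ergodic, then* (1) *holds.*

**Proof.** Let $S(r,1)<\infty$, where $r(k)=\rho^k$ and $\rho>1$. Choose first $K$ large and then $s>0$ small, so that

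$$\lambda=\mathrm{e}^{-sK}\inf_xP(x,B(x,K))>\rho^{-1}.$$

The function $g_N(x)=\min\{\mathrm{e}^{s|x|},N\}$ is at least $\mathrm{e}^{-sK}g_N(x)$ on $B(x,K)$, and hence $Pg_N\geqslant\lambda g_N$. Since $\Delta r\geqslant(1-\rho^{-1})r$, inequality (4) with $f=(1-\lambda)g_N$ gives

$$(1-\rho^{-1})S(r,g_N)\leqslant(1-\lambda)S(r,g_N)+S(r,1)\sup_{x\in C}\mathrm{e}^{s|x|}.$$

Now $S(r,g_N)\leqslant NS(r,1)$ is finite, so we may rearrange. By Lemma 2.1,

$$\pi(g_N)\leqslant S(r,g_N)\leqslant\frac{S(r,1)}{\lambda-\rho^{-1}}\sup_{x\in C}\mathrm{e}^{s|x|}<\infty.$$

Let $N\to\infty$. □

## 3. Polynomial ergodicity

### 3.1. Tails, moments and drift of the increments

The hypotheses of Jarner and Tweedie (2003) involve two objects. One is a non-increasing function $h:[0,\infty)\to[0,1]$ with $P(x,B(x,y)^{\mathrm c})\leqslant h(y)$ for all $x$ and $y$. The other is a family of random variables $Y(t)$, defined for large $t$, such that $Y(t)$ is stochastically smaller than $|X_1|-|x|$ under $\mathsf{P}_x$ whenever $|x|\geqslant t$. With $c$ a positive constant, their Theorems 3.2, 3.3, 3.6 and 3.7 assume, respectively:

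(a) $\eta=1$ and $\int_0^\infty h(y)\,\mathrm{d}y<\infty$;

(b) $0<\eta<1$ and $h(y)=cy^{-\eta}$ for large $y$;

(c) $\eta=2$, $\mathsf{E}[Y(t)]\geqslant-c/t$ for large $t$, and $\limsup_{t\to\infty}\operatorname{var}(Y(t))<\infty$;

(d) $1<\eta<2$, $\mathsf{E}[Y(t)]\geqslant-ct^{1-\eta}$ for large $t$, and $\limsup_{t\to\infty}\mathsf{E}|Y(t)|^\eta<\infty$.

All that we use is a bound on the relative change of $V$ in one step.

**Condition $(\mathrm{R}_\eta)$.** There is a constant $\kappa$ such that, for each $x$ outside a bounded set, some random variable $U$ with values in $[-1,1]$ satisfies

$$V(x)(1+U)\overset{\mathrm{st}}{\leqslant}V(X_1)\ \text{ under }\mathsf{P}_x,\qquad\mathsf{E}[U]\geqslant-\kappa V(x)^{-\eta},\qquad\mathsf{E}[U^2]\leqslant\kappa V(x)^{-\eta}.$$

**Lemma 3.1.** *Each of* (a)–(d) *implies* $(\mathrm{R}_\eta)$.

**Proof.** Write $v=V(x)$. In cases (a) and (b) take $U=-\min\{|X_1-x|/v,1\}$. Then $v(1+U)\leqslant V(X_1)$ by the triangle inequality, and

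$$\mathsf{E}[U^2]\leqslant\mathsf{E}|U|\leqslant\frac1v\int_0^vh(y)\,\mathrm{d}y=O(v^{-\eta}).$$

In case (c), replacing $Y(t)$ by the smaller variable $Y(t)-(\mathsf{E}[Y(t)])^+$ gives the bounds of (d) with $\eta=2$. In cases (c) and (d) we now put $W=Y(|x|)/v$ and let $U$ be the point of $[-1,1]$ nearest to $W$. Then

$$v(1+U)\leqslant(v+Y(|x|))^+\overset{\mathrm{st}}{\leqslant}V(X_1).$$

Since $1\leqslant\eta\leqslant2$, we have $U^2\leqslant|W|^\eta$ and $U\geqslant W-|W|^\eta$. By hypothesis, $\mathsf{E}|W|^\eta$ and the negative part of $\mathsf{E}[W]$ are both $O(v^{-\eta})$. □

### 3.2. From polynomial rates to polynomial moments

To apply Lemma 2.2 we need bounded approximations to the powers of $V$.

**Lemma 3.2.** *Assume* $(\mathrm{R}_\eta)$ *with $0<\eta\leqslant2$, and let $\alpha\geqslant0$. There are bounded functions $0\leqslant g_N\uparrow V^{\alpha+\eta}$ and a constant $b$, independent of $N$, such that*

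$$Pg_N\geqslant g_N-bV^\alpha.\tag{5}$$

**Proof.** Let $p=\alpha+\eta$ and $g_N=G\circ V$, where $G(v)=v^p/(1+v^p/N)$. Then $0\leqslant G(v)\leqslant\min\{v^p,N\}$. Differentiation gives $vG'=pG(1-G/N)$ and $v^2G''=vG'\cdot(p-1-2pG/N)$, so that

$$0\leqslant vG'(v)\leqslant pv^p,\qquad v^2|G''(v)|\leqslant p(p+1)v^p.$$

Hence there is a constant $A$, depending only on $p$, such that

$$G(v(1+u))\geqslant G(v)+vG'(v)u-Av^pu^2\qquad(v>0,\ |u|\leqslant1).\tag{6}$$

Indeed, for $|u|\leqslant1/2$ this is Taylor's theorem, and for $|u|>1/2$ the right-hand side is negative as soon as $A\geqslant4(1+p)$.

Put $v=V(x)$ and $u=U$ in (6). As $G$ is increasing, $(\mathrm{R}_\eta)$ yields

$$Pg_N(x)\geqslant\mathsf{E}[G(v(1+U))]\geqslant g_N(x)-(p+A)\kappa V(x)^\alpha$$

outside a bounded set. On that set $g_N-Pg_N\leqslant V^p$, which is bounded there. □

By Lemma 3.1, the following result contains the four polynomial theorems of Jarner and Tweedie (2003).

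**Theorem 3.3.** *Let $\mathbf{X}$ be of random walk type and satisfy one of* (a)–(d) *or, more generally,* $(\mathrm{R}_\eta)$ *with $0<\eta\leqslant2$. If $\mathbf{X}$ is polynomially ergodic of order $(\alpha,\beta)$, then* (2) *holds. Moreover, $\mathbf{X}$ is polynomially ergodic of order $(\alpha+\eta\theta,\beta-\theta)$ for every $\theta\in[0,\beta]$.*

**Proof.** Let $C$ be the small set in the hypothesis, which is bounded by Lemma 2.1. For real $a$ and $q$ write $M(a,q)=S((k+1)^q,V^a)$. We claim that

$$M(a,q)<\infty\quad\Longrightarrow\quad M(a+\eta,q-1)<\infty\qquad(a\geqslant0,\ q>0).\tag{7}$$

Take $r(k)=(k+1)^q$ and the functions $g_N\uparrow V^{a+\eta}$ of Lemma 3.2. By (4) and (5),

$$S(\Delta r,g_N)\leqslant\Big(b+\sup_CV^{a+\eta}\Big)M(a,q).$$

Since $\Delta r(k)\geqslant\min\{q,1\}(k+1)^{q-1}$, monotone convergence proves (7).

Starting from $M(\alpha,\beta)<\infty$, we can apply (7) $m=\lceil\beta\rceil$ times, because $\beta-j>0$ for $0\leqslant j<m$. Thus $M(\alpha+\eta m,\beta-m)<\infty$. For $0\leqslant\theta\leqslant\beta$ and $z>0$ we have $z^\theta\leqslant1+z^m$. Taking $z=V(X_k)^\eta/(k+1)$, multiplying by $(k+1)^\beta V(X_k)^\alpha$ and summing over the excursion, we obtain

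$$M(\alpha+\eta\theta,\beta-\theta)\leqslant M(\alpha,\beta)+M(\alpha+\eta m,\beta-m)<\infty.$$

With $\theta=\beta$, Lemma 2.1 gives $\pi(V^{\alpha+\eta\beta})\leqslant M(\alpha+\eta\beta,0)<\infty$. □

The same test functions give the moments of the kernel, that is, Corollaries 3.4 and 3.8 of Jarner and Tweedie (2003). The argument is of the type used by Kaplan (1979) and Sennott *et al.* (1983).

**Corollary 3.4.** *Assume one of* (a)–(d) *or, more generally,* $(\mathrm{R}_\eta)$ *with $0<\eta\leqslant2$. If $\gamma\geqslant0$ and $\pi(|x|^\gamma)<\infty$, then $\int|x|^{\gamma+\eta}P(z,\mathrm{d}x)<\infty$ for $\pi$-almost every $z$.*

**Proof.** Apply Lemma 3.2 with $\alpha=\gamma$. The functions $Pg_N-g_N+bV^\gamma$ are non-negative, and by invariance each has $\pi$-integral $b\pi(V^\gamma)<\infty$. By Fatou's lemma their pointwise limit $PV^{\gamma+\eta}-V^{\gamma+\eta}+bV^\gamma$ is $\pi$-integrable, and so is finite almost everywhere. □

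## 4. An application to Markov chain Monte Carlo

Condition $(\mathrm{R}_\eta)$ can also be checked without passing through (a)–(d). Consider the random walk Metropolis algorithm for a positive, continuously differentiable density $\pi$ on $\mathbb{R}^d$. From $x$ it proposes $x+Z$ and accepts the move with probability $\min\{1,\pi(x+Z)/\pi(x)\}$. We take $Z$ to have a symmetric density which is bounded away from zero near the origin. The chain is then irreducible and aperiodic (Roberts and Tweedie 1996, Theorem 2.2), and it is positive recurrent with invariant density $\pi$. It is of random walk type because $|X_1-X_0|\leqslant|Z|$.

**Proposition 4.1.** *In this setting, suppose that $|\nabla\log\pi|\leqslant L/V$ for a constant $L$ and that, for some $0<\eta\leqslant2$,*

$$\omega(v)=\mathsf{E}[\min\{|Z|^2/v^2,1\}]=O(v^{-\eta}),\qquad v\to\infty.\tag{8}$$

*If the algorithm is polynomially ergodic of order $(\alpha,\beta)$, then* (2) *holds.*

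**Proof.** For $x\neq0$ let $v=V(x)$ and $W=\langle x,Z\rangle/(|x|v)$, so that $V(x+Z)\geqslant v(1+W)$. If $|Z|>v/2$, put $U=-1$. Otherwise put $U=W$ when the move is accepted and $U=0$ when it is rejected. Then $|U|\leqslant1$, $v(1+U)\leqslant V(X_1)$ and $\mathsf{E}[U^2]\leqslant4\omega(v)$.

If $|Z|\leqslant v/2$, then $V\geqslant v/2$ on the segment from $x$ to $x+Z$, so the move is rejected with probability at most $2L|Z|/v$. By symmetry $\mathsf{E}[W;|Z|\leqslant v/2]=0$, and therefore

$$\mathsf{E}[U]\geqslant-2L\,\mathsf{E}\big[|Z|^2/v^2;\,|Z|\leqslant v/2\big]-\mathsf{P}(|Z|>v/2)\geqslant-(2L+4)\omega(v).$$

Thus $(\mathrm{R}_\eta)$ holds and Theorem 3.3 applies. □

Condition (8) holds with $\eta=2$ if $\mathsf{E}|Z|^2<\infty$, and with $0<\eta<2$ if $\mathsf{P}(|Z|>y)=O(y^{-\eta})$. For such proposals and a multivariate Student target with $\ell$ degrees of freedom, polynomial ergodicity of order $(\alpha,\beta)$ therefore requires $\alpha+\eta\beta<\ell$.
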